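# A SHORT PROOF OF STRONG CONVERGENCE OF THE MODIFIED HYBRID ALGORITHM FOR QUASI-ϕ-ASYMPTOTICALLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Zhang and Su on the modified hybrid algorithm for a family of uniformly Lipschitzian, quasi-ϕ-asymptotically nonexpansive mappings with a common fixed point, on a bounded closed convex subset of a uniformly convex Banach space. A single inequality shows both that the algorithm retains the common fixed points and that its limit is one of them. The space need only be smooth instead of uniformly smooth, and the parameters need only satisfy $\limsup\alpha_n<1$ and $\liminf\beta_n>0$. As in the original theorem, the inner iterates are taken to lie in the domain of the mappings.

*Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* hybrid algorithm, quasi-ϕ-asymptotically nonexpansive mapping, generalized projection, three-point identity.

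## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and put
$$\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2 .$$
Let $C\subset E$, and let $T:C\to C$ have fixed point set $F(T)$. One calls $T$ *uniformly $L$-Lipschitzian* if $\|T^nu-T^nv\|\le L\|u-v\|$ for all $u,v\in C$ and $n\ge1$. One calls $T$ *quasi-ϕ-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and there are numbers $k_n\ge1$ with $k_n\to1$ such that
$$\phi(q,T^nv)\le k_n\phi(q,v)\qquad(q\in F(T),\ v\in C,\ n\ge1).$$
We set $T^0v=v$ and $k_0=1$. This notion descends from the asymptotically nonexpansive mappings of Goebel and Kirk [7].

Hybrid projection methods go back to Haugazeau [8]. In Hilbert spaces, Nakajo and Takahashi [12] applied them to nonexpansive mappings, and Kim and Xu [10] to asymptotically nonexpansive ones.

In 2009, Zhang and Su [18] studied the following algorithm for a family $\{T_i\}_{i\in I}$ with sequences $\{k_{n,i}\}$ and common fixed point set $F$:
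$$
\begin{cases}
x_0\in C,\quad Q_0=C,\\
z_{n,i}=J^{-1}(\beta_nJx_n+(1-\beta_n)JT_i^nx_n),\\
y_{n,i}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nz_{n,i}),\\
C_n=\{v\in C:\phi(v,y_{n,i})\le\phi(v,x_n)+\xi_{n,i}\ \text{ for all } i\in I\},\\
Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_0-Jx_n\rangle\ge0\}\quad(n\ge1),\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0 .
\end{cases}\tag{1.1}
$$
Here $\Pi_Dx$ denotes the minimizer of $\phi(\cdot,x)$ on $D$, and
$$\xi_{n,i}=(1-\alpha_n)(k_{n,i}-1)(k_{n,i}(1-\beta_n)+1)M,$$
where $M$ is a constant with $\phi(q,x_n)\le M$ for all $q\in F$ and all $n$. For bounded $C$ one may take $M=4\sup_{v\in C}\|v\|^2$.

The expression $T_i^nz_{n,i}$ presupposes that $z_{n,i}\in C$. This is tacit in [18], and we regard it as part of (1.1). Remark 3.4 shows how to dispense with it.

**Theorem ZS** ([18, Theorem 3.1]). *Suppose that $E$ is uniformly convex and uniformly smooth, that $C$ is nonempty, bounded, closed and convex, and that the mappings $T_i:C\to C$ are uniformly $L_i$-Lipschitzian and quasi-ϕ-asymptotically nonexpansive, with $F\neq\emptyset$. If $\alpha_n,\beta_n\in[0,1]$, $\limsup\alpha_n<1$ and $\beta_n\to1$, then the sequence (1.1) converges strongly to $\Pi_Fx_0$.*

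The proof in [18] rests on four lemmas. After showing that $\{x_n\}$ is Cauchy, it passes to $E^*$ and back, using the uniform continuity of $J$ and $J^{-1}$ on bounded sets. It then estimates $x_n-z_{n,i}$, $x_n-T_i^nx_n$ and $T_i^{n+1}x_n-T_i^nx_n$ in turn. Anh and Hieu [2] follow essentially the same route for related one-step schemes.

Kimura and Takahashi [11] introduced a different method, which obtains the convergence of $\{x_n\}$ from Mosco convergence of nested sets. Xu, Zhang, Kang and Su [17] extended their results to quasi-ϕ-asymptotically nonexpansive mappings. For quasi-ϕ-nonexpansive mappings, Zhou and Gao [19] treated a hybrid algorithm in reflexive, strictly convex, smooth spaces with the Kadec–Klee property.

Our aim is to simplify the identification of the limit. The usual proof of $F\subset C_n$ applies the convexity of $\|\cdot\|^2$ and discards the remainder. We keep the remainder, which is exactly a sum of values of $\phi$. The resulting inequality (3.1) gives $F\subset C_n$, and in the limit it also gives $z_{n,i}\to p$ and $T_i^nz_{n,i}\to p$, where $p=\lim x_n$. The estimates in $E^*$, the continuity of $J^{-1}$ and the three further estimates above are then unnecessary. So is the preliminary proof that $F$ is closed and convex, a fact which now follows from the theorem. The shorter argument also needs less: smoothness replaces uniform smoothness, and $\liminf\beta_n>0$ replaces $\beta_n\to1$.

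The individual ingredients are known. The exact remainder (2.3) is the bias–variance identity for Bregman distances; see Pfau [13] and [6, Lemma 5]. Keeping a remainder is familiar from applications of Xu's inequality [16], but that requires $E^*$ to be uniformly convex. The Cauchy argument in Step 2 below is that of the monotone hybrid method [14, 18], and arguments like Step 4 appear in [2, 3]. What we have not found in earlier work is the double use of (3.1), in Steps 1 and 3.

## 2. Preliminaries

From now on $E$ is a smooth, uniformly convex real Banach space. Uniform convexity means that $\|u_n\|\to r$, $\|v_n\|\to r$ and $\|u_n+v_n\|\to2r$ together imply $u_n-v_n\to0$.

We use the following textbook facts [5, 15]. The space $E$ is reflexive. The mapping $J:E\to E^*$, determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, is a norm-to-weak\* continuous bijection. The Gâteaux derivative of $\|\cdot\|^2$ is $2J$.

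It follows that $\phi$ is continuous on $E\times E$, and that
$$(\|u\|-\|v\|)^2\le\phi(u,v)\le(\|u\|+\|v\|)^2. \tag{2.1}$$
Since $\phi(\cdot,x)$ is continuous, coercive and strictly convex, it has a unique minimizer $\Pi_Dx$ on every nonempty closed convex set $D$.

Expanding the definition of $\phi$ gives the three-point identity (cf. [4])
$$\phi(v,u)=\phi(v,y)+\phi(y,u)+2\langle y-v,Ju-Jy\rangle. \tag{2.2}$$
Suppose that $Jy=tJu+(1-t)Jw$ with $t\in[0,1]$. When we average (2.2) for $u$ and for $w$ with weights $t$ and $1-t$, the pairings cancel. Thus
$$\phi(v,y)+t\phi(y,u)+(1-t)\phi(y,w)=t\phi(v,u)+(1-t)\phi(v,w). \tag{2.3}$$

The next two facts are due to Kamimura and Takahashi [9] and to Alber [1], respectively. We prove them so that nothing is left to citation.

**Lemma 2.1.** *If $\phi(u_n,v_n)\to0$ and one of the two sequences is bounded, then $u_n-v_n\to0$. In particular, $\phi(u,v)>0$ for $u\ne v$.*

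*Proof.* Otherwise, by (2.1), there is a subsequence along which $\|u_n-v_n\|\ge\varepsilon>0$ and both $\|u_n\|$ and $\|v_n\|$ tend to some $r>0$. Along it $\langle u_n,Jv_n\rangle\to r^2$, so
$$\|u_n+v_n\|\,\|v_n\|\ge\langle u_n+v_n,Jv_n\rangle\to2r^2 .$$
Hence $\|u_n+v_n\|\to2r$, contrary to uniform convexity. □

**Lemma 2.2.** *If $D$ is nonempty, closed and convex and $y=\Pi_Dx$, then $\langle y-v,Jx-Jy\rangle\ge0$ for all $v\in D$.*

*Proof.* The function $s\mapsto\phi(y+s(v-y),x)$ on $[0,1]$ is least at $s=0$, and its derivative there is $2\langle y-v,Jx-Jy\rangle$. □

## 3. Main results

The following theorem contains Theorem ZS.

**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a smooth, uniformly convex Banach space $E$. Let $T_i:C\to C$, $i\in I$, be uniformly $L_i$-Lipschitzian and quasi-ϕ-asymptotically nonexpansive, with $F=\bigcap_{i\in I}F(T_i)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy*
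$$\limsup_{n\to\infty}\alpha_n<1,\qquad\liminf_{n\to\infty}\beta_n>0 .$$
*Then the projections in (1.1), where $z_{n,i}\in C$ is understood, are well defined, and $\{x_n\}$ converges strongly to $\Pi_Fx_0$, the unique minimizer of $\phi(\cdot,x_0)$ on $F$.*

*Proof.* Throughout, $q\in F$ and $i\in I$ are arbitrary, and we omit the index $i$.

*Step 1. The basic inequality.* Given $x_n$, apply (2.3) with $v=q$ to $z_n$ and to $y_n$, dropping one nonnegative term each time:
$$
\begin{aligned}
\phi(q,z_n)+\beta_n\phi(z_n,x_n)&\le\beta_n\phi(q,x_n)+(1-\beta_n)k_n\phi(q,x_n),\\
\phi(q,y_n)+(1-\alpha_n)\phi(y_n,T^nz_n)&\le\alpha_n\phi(q,x_n)+(1-\alpha_n)k_n\phi(q,z_n).
\end{aligned}
$$
Add $(1-\alpha_n)k_n$ times the first line to the second. The terms in $\phi(q,z_n)$ cancel, and $\phi(q,x_n)$ has coefficient $1+(1-\alpha_n)(k_n-1)(k_n(1-\beta_n)+1)$. Since $\phi(q,x_n)\le M$,
$$(1-\alpha_n)\big[\phi(y_n,T^nz_n)+k_n\beta_n\phi(z_n,x_n)\big]\le\phi(q,x_n)-\phi(q,y_n)+\xi_n. \tag{3.1}$$
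The left side is nonnegative, so $F\subset C_n$.

*Step 2. The sequence converges.* The sets $C_n$ and $Q_n$ are closed and convex, being cut out of $C$ by continuous affine inequalities in $v$. If $F\subset Q_n$, as holds for $n=0$, then $x_{n+1}$ exists, and Lemma 2.2 gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, $Q_n$ contains $F$ and $x_n$ for every $n$. As the sets $Q_n$ decrease, $Q_n$ contains every $x_m$ with $m\ge n$.

Put $d_n=\phi(x_n,x_0)$. By (2.2) and the definition of $Q_n$,
$$\phi(v,x_n)+d_n\le\phi(v,x_0)\qquad(v\in Q_n). \tag{3.2}$$
Taking $v=q$ shows that $\{d_n\}$ is bounded, and hence so is $\{x_n\}$. Taking $v=x_m$ gives $0\le\phi(x_m,x_n)\le d_m-d_n$ for $m\ge n$. So $\{d_n\}$ converges, and $\{x_n\}$ is Cauchy by Lemma 2.1. Let $p\in C$ be its limit.

*Step 3. The limit lies in $F$.* Since $x_{n+1}\in C_n$, we have $\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)+\xi_n\to0$. Hence $y_n\to p$ by Lemma 2.1, and the right side of (3.1) tends to $0$ by continuity of $\phi$. The numbers $1-\alpha_n$ and $\beta_n$ are eventually bounded away from $0$, so both $\phi(y_n,T^nz_n)$ and $\phi(z_n,x_n)$ tend to $0$. By Lemma 2.1, $T^nz_n\to p$ and $z_n\to p$. Therefore
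$$\|T^np-p\|\le L\|p-z_n\|+\|T^nz_n-p\|\to0,$$
and $Tp=\lim T^{n+1}p=p$ because $T$ is continuous.

*Step 4. The limit is $\Pi_Fx_0$.* Letting $n\to\infty$ in (3.2) with $v=q$ gives $\phi(q,p)+\phi(p,x_0)\le\phi(q,x_0)$. Thus $\phi(p,x_0)<\phi(q,x_0)$ for every $q\in F$ other than $p$. □

The convexity and closedness of $F$, which [18] establishes beforehand, were not used. They can be read off afterwards.

**Corollary 3.2.** *For $E$, $C$ and $\{T_i\}$ as in Theorem 3.1, the set $F$ is closed and convex.*

*Proof.* Take $x_0$ in the closed convex hull of $F$, and let $\alpha_n=0$, $\beta_n=1$, so that $z_{n,i}=x_n\in C$. Every $C_n\cap Q_n$ contains this hull, so $x_n=x_0$ for all $n$. Hence $x_0=p\in F$. □

The same proof covers Corollary 3.3 and Theorem 3.5 of [18].

**Corollary 3.3.** *Theorem 3.1 remains true for unbounded $C$ in each of the following cases:*

(a) *$R=\sup_{q\in F}\|q\|<\infty$, and $M$ is replaced at stage $n$ by $(R+\|x_n\|)^2$;*

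(b) *$k_{n,i}=1$ for all $n$ and $i$, and $\xi_{n,i}=0$.*

*Proof.* The boundedness of $C$ served only to provide $M$, which was used only to obtain (3.1) and $\xi_{n,i}\to0$. In case (a), these follow from (2.1) and from the boundedness of $\{x_n\}$ shown in Step 2. In case (b), the coefficient of $\phi(q,x_n)$ in Step 1 equals $1$, so no bound is needed. □

*Remark 3.4.* The requirement $z_{n,i}\in C$ holds automatically when $J(C)$ is convex, for example in Hilbert spaces. In general one can replace $T_i^nz_{n,i}$ in (1.1) by $T_i^n\Pi_Cz_{n,i}$. This scheme is always defined, and it agrees with (1.1) whenever (1.1) makes sense. Theorem 3.1 holds for it with no requirement on $z_{n,i}$.

Indeed, (2.2) and Lemma 2.2 give $\phi(v,\Pi_Cz_n)\le\phi(v,z_n)$ for $v\in C$. With $v=q$, this yields (3.1) with $T^n\Pi_Cz_n$ in place of $T^nz_n$. With $v=p$, it shows that $z_n\to p$ implies $\Pi_Cz_n\to p$. The rest of the proof is unchanged.

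*Remark 3.5.* Some condition on each parameter sequence is necessary. Let $C=[-1,1]\subset\mathbb R$ and $Tx=-x$, so that $F=\{0\}$. If $\alpha_n\equiv1$ or $\beta_n\equiv0$, then $y_n=x_n$, and hence $x_n=x_0$ for all $n$. The same example shows that the shrinking variants in [18, Theorems 3.6 and 3.8], which are stated for arbitrary parameters in $[0,1]$, need additional hypotheses. We do not treat those variants here.
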